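\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator*{\argmax}{arg\,max}
\newenvironment{statement}[1]
  {\par\medskip\noindent\textbf{#1}\ \itshape}{\par\medskip}

\title{On the Worst-case F-measure Regret of Joint and Marginal Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-label classifiers are often evaluated by the F-measure although they
predict the most probable set of labels, or the most probable value of each
label. Waegeman et al.\ stated exact values for the worst-case regret of these
two rules, with proofs based on mixed-integer programs and Karush--Kuhn--Tucker
conditions. This article gives a short elementary proof of their formula
$m(2m^2-m-2)/((2m-1)(m^2+m+4))$ for the joint mode on $m>2$ labels. The proof
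counts the label sets within Hamming distance two of a competing prediction, and
it needs no reduction to an extremal pair of predictions. For the marginal
modes, we show that the stated value $1/2$ is incorrect, and we prove by an
equally short argument that the correct value is $2/3$. Both upper bounds hold
however ties are broken.
\end{abstract}

\noindent\textbf{Keywords:} F-measure, regret, subset zero-one loss, Hamming
loss, multi-label classification

\section{Introduction}

The F-measure \citep{vR74} scores a predicted set of labels by the harmonic mean
of its precision and recall. We identify binary label vectors of length $m$ with
subsets of $[m]=\{1,\ldots,m\}$. For a true set $y$ and a prediction $h$, the
score is
\[
F(y,h)=\frac{2|y\cap h|}{|y|+|h|}\,,\qquad F(\emptyset,\emptyset)=1\,.
\]
In the decision-theoretic setting, the truth is a random set $Y$ with
distribution $P$, and an optimal prediction is any
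\begin{equation}\label{eq:hF}
h_F\in\argmax_{h\subseteq[m]}\ \E\big[F(Y,h)\big]\,.
\end{equation}
Many classifiers return something else: the joint mode of $P$, which minimizes
the subset zero-one loss, or the marginal modes, which minimize the Hamming
loss. The question is how much expected F-measure these rules can lose.

\citet{W14} answered this question with two exact values.\footnote{Theorem
numbers and comments on proofs refer to the text of arXiv:1310.4849.} Our main
purpose is to simplify the proof of their Theorem~3.2, on the joint mode, which
is the longest proof in that article. It first fixes the mode to be $\emptyset$
and the competing prediction to be $[m]$, and solves the resulting linear
program through the Karush--Kuhn--Tucker conditions. It then argues that this
pair is the worst one, using a partition of the labels into four classes, two
monotonicity claims, and a recursion that moves probability mass one label at a
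time. We replace both stages by one inequality, valid for every pair of
predictions, followed by a count in two cases. Their Theorem~3.1, on the
marginal modes, cannot be reproved as stated, because a distribution with three
atoms contradicts it. We determine the correct value instead. The same article
also presents an exact algorithm for (\ref{eq:hF}), originally due to
\citet{D11}. Its correctness already follows from a single use of linearity of
expectation, and we claim no simplification there.

Several ingredients come from earlier work. The formula for the joint mode and
the distribution that attains it are those of \citet{W14}. Our inequality
(\ref{eq:key}) is weak linear programming duality written out by hand; for the
pair $(\emptyset,[m])$, its positive terms are their Lagrange multipliers. They
relate that part of their proof to the analysis of the joint mode under the
Hamming loss \citep{D10,D12}. More recently, \citet{DW26} bounded the regret of
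the joint mode under any symmetric similarity, in terms of two probabilities and
the range of similarities among the candidates. As in our first case, their
bound plays the mass of the mode against that of its competitor. They also give
bounds in terms of $m$ for the Jaccard and cosine similarities. \citet{Z26b}
used Jensen's inequality to sharpen another result of \citet{W14}, on the
Jaccard index. We know of no other proof of the formula for the joint mode, and
of no earlier correction of the value $1/2$.

Section~2 fixes the definitions, and Section~3 states and discusses the two
regret theorems. Section~4 recalls the exact algorithm, and Section~5 concludes.
The theorems of Section~3 are proved in the appendix, without using any result
from the papers above.

\section{The Mathematical Framework}

We use the notions of regret of \citet{W14}. No independence between labels is
assumed.

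\begin{statement}{Definition 2.1}
Under a distribution $P$, a prediction $g\subseteq[m]$ has regret
\[
R_P(g)=\max_{h\subseteq[m]}\ \E\big[F(Y,h)-F(Y,g)\big]\,.
\]
\end{statement}

\begin{statement}{Definition 2.2}
For a loss $L$, let $\mathcal P^u_L$ be the set of distributions under which
$\E[L(Y,h)]$ has exactly one minimizer $h_L$. The worst-case regret of $L$ is
$\sup_{P\in\mathcal P^u_L}R_P(h_L)$.
\end{statement}

Our upper bounds will hold for every distribution and every risk minimizer,
while our lower bounds will use only distributions in $\mathcal P^u_L$. Hence
the worst-case values stay the same if ties are allowed and broken by any rule.

We write $y\sd h$ for the symmetric difference and call $|y\sd h|$ the distance
between $y$ and $h$. We will repeatedly use the identity
\begin{equation}\label{eq:sizes}
|y|+|h|=2|y\cap h|+|y\sd h|\,.
\end{equation}

\section{The Regret of Two Surrogate Losses}

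We number the two theorems as in \citet{W14}.

\subsection{The Hamming Loss}

The Hamming loss is $L_H(y,h)=|y\sd h|/m$. Its risk is a sum over labels, so $g$
is a risk minimizer exactly when
\begin{equation}\label{eq:marginal}
P(i\in Y)\ge\tfrac12\ \text{ for all } i\in g\,,\qquad
P(i\in Y)\le\tfrac12\ \text{ for all } i\notin g\,.
\end{equation}
Theorem~3.1 of \citet{W14} asserts that the worst-case regret is $1/2$ for
$m>2$. Consider, however, the following distribution, for any $m\ge2$:
\begin{center}
\begin{tabular}{cc}
$y$ & $P(y)$\\ \hline
$\emptyset$ & $0.04$\\
$\{1\}$ & $0.48$\\
$\{2\}$ & $0.48$
\end{tabular}
\end{center}
The unique Hamming loss minimizer is $\emptyset$, with expected F-measure
$0.04$. The unique F-measure maximizer is $\{1,2\}$, with expected F-measure
$0.96\cdot\frac23=0.64$. The regret is therefore $0.6$. Examples of this type
turn out to be the worst possible.

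\begin{statement}{Theorem 3.1}
Let $m\ge2$. Under every distribution, every minimizer of the expected Hamming
loss has regret at most $2/3$. The worst-case regret of the Hamming loss equals
$2/3$, even if the F-measure maximizer is also required to be unique.
\end{statement}

The gap in the earlier argument concerns dual feasibility. The multipliers
$\lambda^-_{y}$ of the outcomes outside the support of the proposed optimum are
declared non-negative without being computed. For the predictions $\emptyset$
and $\{1,2\}$, the example is a feasible point with a larger objective value
than the proposed optimum.

\subsection{The Subset Zero-One Loss}

The subset zero-one loss $L_s(y,h)$ equals $0$ if $y=h$ and $1$ otherwise. The
risk of $h$ is $1-P(h)$, so the risk minimizers are the modes of $P$. The next
theorem is the formula of \citet{W14}, with the upper bound stated for tied
modes as well.

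\begin{statement}{Theorem 3.2}
Let $m>2$. Under every distribution, every mode has regret at most
\[
r=\frac{m(2m^2-m-2)}{(2m-1)(m^2+m+4)}\,,
\]
and the worst-case regret of the subset zero-one loss equals $r$.
\end{statement}

The idea of the proof is that a competitor $h$ can beat the mode $g$ by more
than $r$ only on outcomes within distance two of $h$, and none of these is more
probable than $g$. If $h$ is itself such an outcome, the gain at $h$ cancels
against the loss at $g$, and counting the remaining outcomes gives the bound. If
it is not, then $g$ and $h$ share a label, and all such outcomes must omit that
label. This leaves at most $m$ of them, which is too few.

\section{Exact F-Measure Maximization}

Both regrets can be avoided at polynomial cost. For completeness we recall this
result, together with its authors' argument
\citep[Theorems~5.1 and~5.2]{W14}; see also \citet{D11}.

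\begin{statement}{Theorem 4.1}
Given $P(\emptyset)$ and the numbers
$\Delta_{ik}=\sum_{y\ni i}2P(y)/(|y|+k)$ for $i,k\in[m]$, a solution of
(\ref{eq:hF}) can be found in time $O(m^2)$.
\end{statement}

\begin{proof}
We have $\E[F(Y,\emptyset)]=P(\emptyset)$, and by linearity
$\E[F(Y,h)]=\sum_{i\in h}\Delta_{ik}$ whenever $|h|=k\ge1$. A best prediction of
size $k$ thus consists of $k$ labels with the largest $\Delta_{ik}$. The $k$
largest of $m$ numbers can be selected in time $O(m)$ \citep{B73}. It remains to
compare $m+1$ candidates, one of each size.
\end{proof}

\citet{Z26a} has shown that $m^2-m+1$ coordinates are necessary and sufficient
to reconstruct all expected scores by an affine map.

\section{Discussion}

The proof of Theorem~3.2 is short because it never has to locate the worst pair
of predictions. It bounds $F(y,h)$ by a function of the distance between $y$ and
$h$, and the number of sets at a given distance from $h$ does not depend on $h$.
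The proof of Theorem~3.1 also treats all pairs directly, through pointwise bounds
whose expectations are controlled by the marginals.

The corrected constant strengthens the qualitative conclusion of \citet{W14}:
the Hamming loss can be an even poorer surrogate for the F-measure than they
stated, and two labels suffice to show it.

\section*{Proofs of Theorems}

In both upper bounds, $g$ is the risk minimizer under study, $h\ne g$ is an
arbitrary competitor, and
\[
D(y)=F(y,h)-F(y,g)\,.
\]
Since the competitor $h=g$ gains nothing, it suffices to bound $\E[D(Y)]$.

\begin{statement}{Theorem 3.1}
Let $m\ge2$. Under every distribution, every minimizer of the expected Hamming
loss has regret at most $2/3$. The worst-case regret of the Hamming loss equals
$2/3$, even if the F-measure maximizer is also required to be unique.
\end{statement}

\begin{proof}
\emph{Upper bound.} Put $A=h\setminus g$ and $B=g\setminus h$.

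Suppose first that $|g|\le|h|$, so that $A\ne\emptyset$. Let
$t=t(y)=|y\cap A|/|A|$. Since $F(y,g)\ge2|y\cap g|/(|y|+|h|)$,
\[
D(y)\le\frac{2|y\cap A|}{|y|+|h|}\le\frac{2|y\cap A|}{|y\cap A|+|A|}
=\frac{2t}{1+t}\,.
\]
The right-hand side is increasing and concave in $t$, and $\E[t(Y)]\le1/2$ by
(\ref{eq:marginal}). Jensen's inequality gives $\E[D(Y)]\le2/3$.

Suppose now that $|g|>|h|$, so that $|B|>|A|$. Let $u=u(y)=|y\cap B|/|B|$, and
put $n=|y|+|g|>0$ and $e=|y\sd g|-|y\sd h|$. By (\ref{eq:sizes}),
$1-F(y,g)=|y\sd g|/n$ and $1-F(y,h)\ge|y\sd h|/n$, so $D(y)\le e/n$. A label
contributes $-1$ to $e$ if it lies in $B\cap y$, at most $1$ if it lies in
$A\cup(B\setminus y)$, and $0$ otherwise. Together with (\ref{eq:sizes}), this
gives
\[
e\le|A|+(1-2u)|B|\le2(1-u)|B|\,,\qquad n\ge e+2u|B|\,.
\]
Hence $e=ue+(1-u)e\le(1-u)(2u|B|+e)\le(1-u)n$, so $D(y)\le1-u$. As
$\E[u(Y)]\ge1/2$ by (\ref{eq:marginal}), we obtain $\E[D(Y)]\le1/2$.

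\smallskip
\emph{Lower bound.} For $0<\delta<1/5$, let $P(\{1\})=P(\{2\})=1/2-\delta$ and
$P(\emptyset)=2\delta$. All marginals are below $1/2$, so $\emptyset$ is the
unique Hamming loss minimizer, and its expected F-measure is $2\delta$. A
nonempty $h$ has expected F-measure $(1-2\delta)\,|h\cap\{1,2\}|/(1+|h|)$. This
equals $\frac23(1-2\delta)>2\delta$ for $h=\{1,2\}$ and is at most
$\frac12(1-2\delta)$ otherwise. So the F-measure maximizer is unique, and the
regret is $(2-10\delta)/3$, which tends to $2/3$ as $\delta\to0$.
\end{proof}

\begin{statement}{Theorem 3.2}
Let $m>2$. Under every distribution, every mode has regret at most
\[
r=\frac{m(2m^2-m-2)}{(2m-1)(m^2+m+4)}\,,
\]
and the worst-case regret of the subset zero-one loss equals $r$.
\end{statement}

\begin{proof}
Put $c=1/(2m-1)$ and $f_d=1-d/(2m-d)$ for $0\le d\le m$. Thus $f_1=1-c$,
$f_2=(m-2)/(m-1)$, and $f_d\le1-dc$. The definition of $r$ rearranges to
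\begin{equation}\label{eq:balance}
m(f_1-r)+\binom m2(f_2-r)=2r\,.
\end{equation}
Moreover,
\begin{equation}\label{eq:range}
1-3c<r<f_2\,,
\end{equation}
because after clearing denominators the two inequalities read $(m-3)^2+7>0$ and
$(m-3)(3m-1)+1>0$.

By (\ref{eq:sizes}), two sets $y,z$ at distance $d$ with $k$ common labels, not
both empty, have $F(y,z)=2k/(2k+d)$. Since $k+d\le m$, we get for all $y,z$
\begin{equation}\label{eq:pointwise}
F(y,z)\le f_{|y\sd z|}\,,\qquad\text{and}\qquad
F(y,z)\ge\frac{2}{m+1}\ge2c\ \text{ if } y\cap z\ne\emptyset\,.
\end{equation}

\smallskip
\emph{Upper bound.} Let $T=\{y: D(y)>r\}$. By (\ref{eq:range}) and
(\ref{eq:pointwise}), every $y\in T$ lies at some distance $d\le2$ from $h$ and
has $D(y)\le f_d$. Since $F$ is symmetric and $g\ne h$,
\[
D(g)=-D(h)=F(g,h)-1\le-c\,,
\]
and in particular $g\notin T$. Now discard the outcomes outside $T\cup\{g\}$,
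and use $P(y)\le P(g)$ on $T$:
\begin{equation}\label{eq:key}
\E[D(Y)]-r=\sum_yP(y)\big(D(y)-r\big)\le P(g)\,S\,,\qquad
S=\sum_{y\in T\cup\{g\}}\big(D(y)-r\big)\,.
\end{equation}
We show that $S\le0$. As $f_1>f_2>r$, it is harmless to overcount the members of
$T$ at distance one or two from $h$.

If $h\in T$, the terms of $g$ and $h$ in $S$ add up to $-2r$. There are $m$ sets
at distance one from $h$ and $\binom m2$ at distance two, so by
(\ref{eq:balance}) the other terms add up to at most $2r$.

If $h\notin T$, then $1-F(g,h)=D(h)\le r<1$, so the distinct sets $g$ and $h$
share a label $i$. By (\ref{eq:pointwise}), any $y\ne h$ containing $i$ has
$D(y)\le(1-c)-2c<r$. Thus every member of $T$ omits $i$. This leaves one set at
distance one from $h$ and $m-1$ sets at distance two, so
\[
S\le(-c-r)+(f_1-r)+(m-1)(f_2-r)=m-1-2c-(m+1)r<(3-m)c\le0\,,
\]
where the strict inequality comes from substituting $r>1-3c$.

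\smallskip
\emph{Lower bound.} Following \citet{W14}, take $g=\emptyset$ and $h=[m]$, and
let $P^*$ be uniform on $\emptyset$ together with all sets of size at least
$m-2$. The latter sets are nonempty because $m>2$. We have $D(\emptyset)=-1$,
and $D(y)=f_d$ when $|y|=m-d$ and $d\le2$. By (\ref{eq:balance}), the sum of
$D(y)-r$ over the support is $(-1-r)+(1-r)+2r=0$, so $\E[D(Y)]=r$ under $P^*$.
For $0<\delta<1$, mix $P^*$ with the point mass at $\emptyset$, using weights
$1-\delta$ and $\delta$. Then $\emptyset$ is the unique mode, and its regret is
at least $(1-\delta)r-\delta$, which tends to $r$ as $\delta\to0$.
\end{proof}

\end{document}
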